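# Inductive Inference with Procrastination: What Does Not Depend on Notations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ordinal bound on mindchanges has a meaning only after notations for the ordinals have been chosen. We determine what remains of the procrastination hierarchy when the bound must work for every choice. A recursively enumerable class is identifiable in every system of notations for an ordinal $\alpha\ge\omega^2\cdot2$, or with every constructive pseudo-ordinal, if and only if it is identifiable with a bound below $\omega^2\cdot2$ written in Cantor normal form. For notations in Kleene's $O$ the same holds with $\omega^3$ in place of $\omega^2\cdot2$. The notation-independent part of the Ershov hierarchy also ends at $\omega^3$. Adding operations to the notations only moves the threshold. For more complicated classes we find the exact trade-off: for $\Sigma_{2n+1}$ classes, $n\ge1$, the notation-independent hierarchy over $O$ has length $\omega^{n+2}$.

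## 1 Introduction

In Gold's model of inductive inference [Gol67], a basic measure of difficulty is the number of times a machine must revise its conjecture. Constant bounds on this number give a strict hierarchy [CS83]. Freivalds and Smith [FS93] continued the hierarchy through all constructive ordinals by letting the machine count down from an ordinal. Such bounds have since been found for many concrete problems [JS97, SV01]. A machine, however, handles notations and not ordinals, and Ambainis [Amb95] showed that from $\omega^2$ on the choice of notations affects what can be learned. Ambainis, Freivalds and Smith [AFS99] admitted counters that have infinite descending chains, but no recursive ones. They proved that every such counter, in any notations, can imitate the usual notations for $\omega^2$, and that none can imitate all notations for $\omega^2$.

This leaves a basic question open. What does a bound allow a machine to learn by virtue of the ordered set alone, whatever the notations? We answer it for recursively enumerable classes. In the systems of notations of [Amb95, AFS99], nothing is gained at or beyond $\omega^2\cdot2$. For notations in Kleene's $O$, where counter values can be compared effectively, nothing is gained at or beyond $\omega^3$. In both cases what remains is exactly the hierarchy given by Cantor normal forms below the threshold. For example, no constructive ordinal, however large, suffices in all its notations for learning the ideals of $\mathbb Q[x,y,z]$.

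The method also applies outside learning theory. Ershov [Ers68] proved that the union of his classes $\Sigma^{-1}_a$, taken over all notations $a$ for an ordinal, stops growing at $\omega^2$. We compute the intersection and show that it stops growing at $\omega^3$.

Some effectiveness assumption on the class is necessary, because the functions in a class can carry information about all recursive notations. We measure exactly how far this can raise the threshold. We also show that the threshold is $\omega^3$ for all classes if arbitrary notations may be supplied as an oracle.

## 2 Preliminaries

### 2.1 Inductive inference of recursive functions

Let $\varphi_0,\varphi_1,\dots$ be an acceptable numbering of the partial recursive functions [Rog67]. An inductive inference machine (IIM) reads $f(0),f(1),\dots$ and from time to time outputs a program, called a conjecture. It *identifies* $f$ if it outputs a last conjecture and this conjecture computes $f$. It identifies a class if it identifies every member.

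A class $U$ of recursive functions is a $\Sigma_n$ *class* if $U=\{\varphi_i : i\in I\}$ for some $\Sigma_n$ set $I$. The $\Sigma_1$ classes are the recursively enumerable (r.e.) ones, such as the primitive recursive functions or the functions of finite support. The class of all functions identified by a given IIM is $\Sigma_3$.

### 2.2 Inductive inference with procrastination

Let $A$ be a linearly ordered set with a maximal element, and let $v$ map a set of natural numbers, the *notations*, onto $A$. A procrastinating IIM outputs pairs $(p_0,x_0),(p_1,x_1),\dots$, where $p_i$ is a conjecture and $x_i$ is the content of its counter. The IIM is *legal* if, on every input, the $x_i$ are notations and $v(x_0)>v(x_1)>\cdots$. This is the model of [FS93, AFS99], since $x_0$ can always be replaced by a notation for the maximal element. To use an ordinal $\alpha$ as a bound means to take $A=\{\delta:\delta\le\alpha\}$.

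A *move* of an IIM is a pair $(x_i,x_{i+1})$ of consecutive counter contents on some input. The set of moves is r.e.

**Definition 1** *An IIM never fails on $U$ if, for every $f\in U$, it either identifies $f$ or outputs infinitely many pairs on $f$.*

For a legal IIM whose counter has no recursive infinite descending chain, never failing is the same as identifying. The advantage of the definition is its logical simplicity.

**Lemma 1** *If $U$ is a $\Sigma_n$ class and $n\ge2$, then "$M$ never fails on $U$" is a $\Pi_n$ property of $M$.*

Proof. The property says that the following holds for every $i\in I$. On input $\varphi_i$, the machine outputs a first pair; and for all $k$ and $x$, if it outputs $(p_k,x_k)$, then it outputs another pair or $\varphi_{p_k}(x)$ converges to $\varphi_i(x)$. This condition on $i$ and $M$ is $\Pi_2$. $\square$

We shall need the usual examples of classes that require a given ordinal (compare [FS93]). Let $\mu$ be an injective map from the ordinals below $\alpha$ to the positive integers. Let $U_\mu$ consist of the functions of finite support whose nonzero values, read in order, are $\mu(\delta_1),\dots,\mu(\delta_k)$ for some $k\ge0$ and $\alpha>\delta_1>\dots>\delta_k$.

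**Lemma 2** *$U_\mu$ is not identifiable with a bound smaller than $\alpha$, in any notations.*

Proof. Let $M$ identify $U_\mu$ with an ordinal counter. Give a function in $U_\mu$ the rank $\delta_k$, or $\alpha$ if $k=0$. We show by induction on $\delta$ that the last counter value of $M$ on a function $f$ of rank $\delta$ is at least $\delta$. Let $\delta'<\delta$. Take an initial segment of $f$ that contains all its nonzero values and on which $M$ has output its last pair. Continue it with $\mu(\delta'),0,0,\dots$. On this function $M$ must output another pair, and by induction it ends with a counter value of at least $\delta'$. Hence the last value on $f$ exceeds $\delta'$. $\square$

### 2.3 Systems of notations

We use Kleene's definition [Kle38], as extended to ordered sets in [AFS99]. An element is a *successor* if it has an immediate predecessor. It is a *limit* if it is neither a successor nor minimal.

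**Definition 2** *A system of notations $S$ for $A$ consists of a map $v_S$ from a set of numbers onto $A$ and three algorithms. Given a notation $x$,*

1. *the first tells whether $v_S(x)$ is minimal, a successor or a limit;*
2. *if $v_S(x)$ is a successor, the second finds a notation for its predecessor;*
3. *if $v_S(x)$ is a limit, the third generates notations for an increasing sequence converging to it, the fundamental sequence of $x$.*

*We also require that no recursive sequence of notations denote an infinite descending chain.*

The classes identified by IIMs that are legal for $S$ form the type $EX_S$. A *constructive pseudo-ordinal* is an ordered set that has a system of notations and is not well-ordered.

Definition 2 gives no way of comparing notations. Much of the literature, including the work on the Ershov hierarchy, uses a narrower notion. One fixes a notation $a$ in Kleene's $O$ and counts down in $\{b: b\le_O a\}$. We write $EX_a$ for the resulting type.

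These counters have a convenient description. By a *recursive order* we mean a recursive linear order on a recursive set of numbers. If it has a maximal element, such an order $K$ can serve as a counter, each element being its own notation, and gives a type $EX_K$. For an order $B$, let $\omega\cdot B$ be obtained by replacing each $b\in B$ by a block $\omega\cdot b,\ \omega\cdot b+1,\dots$. Write $\alpha=\omega\cdot\beta+r$ with $r$ finite. Up to effective isomorphism, the sets $\{b:b\le_O a\}$ for notations $a$ of $\alpha$ are exactly the orders
$$\omega\cdot B+r+1,\qquad B\text{ a recursive order of type }\beta .$$
In one direction, take for $B$ the non-successor notations below the last block. The other direction is the translation of univalent systems into $O$ [Rog67, §11.7]. We call these orders the *Kleene orders* for $\alpha$.

The *standard* notation for an ordinal below $\omega^3$ is its Cantor normal form $\omega^2\cdot i+\omega\cdot j+k$. We write $EX^{st}_\gamma$ for identification with bound $\gamma$ in standard notations.

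The closest earlier work is [Amb95]. It shows that notations do not matter below $\omega^2$, that there is a weakest system for each $\alpha<\omega^2\cdot2$, and that there is none for larger $\alpha$. The inclusion $EX^{st}_{\omega^2}\subseteq EX_S$ for pseudo-ordinals is Theorem 6 of [AFS99]. The ordinal $\omega^3$ occurs in [Ers70] in a different role, as the least length of a path in $O$ along which the Ershov hierarchy exhausts the limit recursive sets; see also [SYY10]. Downey and Greenberg [DG20] avoid the dependence on notations up to $\varepsilon_0$ by requiring computable Cantor normal forms. To our knowledge, the intersections computed below have not been determined before.

## 3 Main results

We first find the notation-independent classes for the systems of Definition 2. Next we do the same for $O$ and for richer notations, and derive the result on the Ershov hierarchy. Last, we examine what happens without the assumption that the class is effectively given.

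The ordered sets in the first theorem include the counters for all constructive ordinals $\alpha\ge\omega^2\cdot2$. Taking for $D$ the negative integers gives the example of [AFS99, Theorem 1].

**Theorem 1** *Let $A=\omega^2+\omega\cdot D+n$, where $D$ is an infinite recursive order and $n\ge1$. For a $\Sigma_2$ class $U$, the following are equivalent.*

1. *$U\in EX^{st}_\gamma$ for some $\gamma<\omega^2\cdot2$.*
2. *$U\in EX_S$ whenever $S$ is a system of notations for an ordinal $\alpha\ge\omega^2\cdot2$ or for a constructive pseudo-ordinal.*
3. *$U\in EX_S$ for every system of notations $S$ for $A$.*

Proof. Clearly 2 implies 3. We begin with the implication from 1 to 2, a small extension of the results of [Amb95, AFS99].

Fix $S$ as in 2. The *height* of an element, or of a notation for it, is the order type of the set of smaller elements if that set is well-ordered, and $\infty$ otherwise. A *step* from a notation leads to the notation for its predecessor or to a term of its fundamental sequence. The next lemma is essentially Lemma 1 of [AFS99].

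**Lemma 3** *Given $\delta<\omega^2$ in standard notation and a notation $x$ of height greater than $\delta$, one can find a notation of height at least $\delta$ that is one step from $x$.*

Proof. Such a notation exists, so it suffices to see that "$y$ has height at least $\delta$" can be verified by a finite search. We use recursion on $\delta$, the case $\delta=0$ being trivial. The height of $y$ is at least $\delta+1$ if and only if some step from $y$ leads to height at least $\delta$. It is at least $\omega\cdot(i+1)$ if and only if passing to predecessors as long as possible leads from $y$ to a limit of height at least $\omega\cdot i+1$. $\square$

There are infinitely many limit elements of height at least $\omega^2$. For ordinals $\alpha\ge\omega^2\cdot2$ this is clear. In a pseudo-ordinal, start from an element of height $\infty$ and pass to predecessors. The process is recursive, so it stops, and it does so at a limit of height $\infty$. Below this limit there is another element of height $\infty$, and we can repeat.

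Let $M$ identify $U$ with standard bound $\gamma$. We may assume $\gamma=\omega^2+\omega\cdot k$. Fix notations for limits $\lambda_0<\dots<\lambda_k$ of height at least $\omega^2$. For $j<k$, let $z_{j,0},z_{j,1},\dots$ be a tail of the fundamental sequence of $\lambda_{j+1}$ that lies above $\lambda_j$. We copy the conjectures of $M$ and translate its counter. The value $\gamma$ becomes $\lambda_k$, and $\omega^2+\omega\cdot j+m$ becomes $z_{j,m}$. When $M$ passes to a value $\delta<\omega^2$, we apply Lemma 3 to $\delta$ and our current notation (to the notation for $\lambda_0$, if this is the first output). The new machine is legal for $S$ and identifies $U$.

It remains to prove that 3 implies 1. Assume that 1 is false. We construct a system $S$ for $A$ in which no IIM is both legal and never failing on $U$. This is a finite injury construction in the tradition of Tennenbaum's order without recursive monotone sequences (see [Ros82]). The idea is that the meaning of a notation can be revised while only finitely much of its fundamental sequence has been generated. Whenever a machine appears to succeed, we give all recent notations the smallest meanings still possible.

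Let $C=\omega+D+1$, and identify its initial segment $\omega$ with the natural numbers. Then $A$ is an initial segment of $\omega\cdot C$ that meets the last block. Let $C_0\subseteq C_1\subseteq\cdots$ be a recursive sequence of finite sets with $0\in C_0$ and with union $C$. Let $M_0,M_1,\dots$ list all procrastinating IIMs. By Lemma 1, there are uniformly r.e. sets $Z_e$ such that $Z_e$ is infinite if and only if $M_e$ never fails on $U$.

We create *nodes*, numbered $0,1,2,\dots$ in order of creation. At any time, a node $y$ has a *value* $g(y)\in C$ and a *label*, which is a natural number. Initially there is only the node $0$, and its value and label are always $0$. Every other node $y$ has a nonzero value and a growing list of *children* $y_0,y_1,\dots$. A child is either the node $0$, or a node created after $y$ that occupies no other place in any list. We maintain
$$g(y_0)\le g(y_1)\le\cdots\qquad\text{and}\qquad g(y_i)<g(y).\tag{$*$}$$
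Every number is read as a pair $(y,m)$, written $y+m$. Its current meaning is $\omega\cdot g(y)+m$.

We say that $e$ is *refuted* at stage $s$ if $s$ steps of enumeration reveal a move of $M_e$ from some $y+m$ to some $y'+m'$ such that $y$ and $y'$ have labels at most $2e$ and
$$\omega\cdot g(y)+m\le\omega\cdot g(y')+m'.$$
It *requires attention* if it is not refuted and the number of elements enumerated into $Z_e$ in $s$ steps exceeds the number of times $e$ has acted.

*Stage $s$.* Let $e$ be the least number below $s$ that requires attention. If there is none, let $e=s$. We say that $e$ *acts*.

1. (Lowering.) Call a node *young* if its label exceeds $2e$. Put $g'=g$ on the other nodes. For a young node $y$, let $g'(y)$ be the largest of the following:
   - $1$;
   - $g'(z)+1$, for the children $z$ of $y$;
   - $g'(z)$, for the nodes $z$ that precede $y$ in the list of its parent.

   Replace $g$ by $g'$ and give all young nodes the label $2e$.

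2. (Growth.) For each node $y\ne0$ that existed before this stage, let $c$ be the largest element below $g(y)$ that belongs to $C_s$ or is the value of a child of $y$. Append to the list of $y$ the node $0$ if $c=0$, and a new node of value $c$ otherwise. Also create, for each nonzero $c\in C_s$, a new node of value $c$ with no parent. All new nodes receive the label $2e+1$.

*End of stage $s$.*

We check that lowering is well defined. It is a recursion on a finite forest, in which children and earlier siblings are treated first. Labels never decrease from older to newer nodes, so each child of a young node is young or is the node $0$. By induction, the new values of all children of young nodes are natural numbers. Hence $g'(z)+1$ makes sense.

Induction using $(*)$ gives $g'\le g$. Young children come last in every list, so $(*)$ remains true. Growth also preserves $(*)$. Moreover,

$(**)$ every new value assigned by lowering is a natural number or the value of a node that is not young.

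**Lemma 4** *Every $e$ acts only finitely often.*

Proof. Suppose $e$ is the least number that acts infinitely often. Choose a stage $s_0$ after which no smaller number acts, and let $V$ be the finite set of values present at the end of stage $s_0$.

After $s_0$, a node with label at most $2e$ never changes its value. Every other node obtains the label $2e$ at the next action of $e$, and cannot obtain a label at most $2e$ in any other way. So each node has a final value $g(y)$, and $g$ is recursive. By $(**)$ and induction on the actions of $e$, all final values lie in $\omega\cup V$.

Every move of $M_e$ is strictly descending for the final meanings, since otherwise $e$ would be refuted at all large stages. These meanings lie in $\omega\cdot(\omega\cup V)$. This order is recursively isomorphic to the standard $\omega^2+\omega\cdot k$, where $k$ is the number of elements of $V\setminus\omega$. Thus we can translate the counter of $M_e$ into a legal standard counter. Since $e$ acts infinitely often, $Z_e$ is infinite, and $M_e$ never fails on $U$. Hence $U\in EX^{st}_{\omega^2+\omega\cdot k}$, contrary to our assumption. $\square$

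Call a stage *true* if only larger numbers act at later stages. By Lemma 4 there are infinitely many true stages. If $e$ acts at a true stage, then all labels at the end of that stage are at most $2e+1$. None of the nodes then present is ever young again. In particular, each node has a final value, which we now denote by $g(y)$, and $(*)$ holds for the final values.

Define $v_S(y+m)=\omega\cdot g(y)+m$ whenever this element belongs to $A$. The notation $0+0$ denotes the minimal element. If $m>0$, then $y+m$ denotes a successor, with predecessor $y+(m-1)$. If $y\neq0$, then $y+0$ denotes a limit, and we give it the fundamental sequence
$$y_0+0,\quad y_1+1,\quad y_2+2,\ \dots$$
This sequence is recursive, and it is increasing by $(*)$. To see that it converges, let $c<g(y)$. At a sufficiently late true stage, $y$ receives a child whose final value is at least $c$. All later children also have final values at least $c$, so the sequence passes every element $\omega\cdot c+m$. The nodes without parents created at true stages show that $v_S$ is onto $A$.

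Suppose that $M_e$ never fails on $U$, so that $Z_e$ is infinite. By Lemma 4, no number up to $e$ acts at large stages. Hence $e$ is refuted at all large stages, and at such stages the values of the nodes with labels at most $2e$ are final. So $M_e$ has a move that does not descend, and it is not legal.

A recursive infinite descending chain would give a legal IIM that outputs infinitely many pairs on every input, and so never fails. Therefore there is no such chain, $S$ is a system of notations for $A$, and $U\notin EX_S$. $\square$

In Kleene's $O$, a machine can check that it stays above a given notation. This allows it to repeat the countdown from $\omega^2$ any fixed number of times. The next theorem shows that it allows nothing more.

**Theorem 2** *Let $\alpha\ge\omega^3$ be constructive and let $U$ be a $\Sigma_2$ class. Then $U\in EX_a$ for every notation $a\in O$ of $\alpha$ if and only if $U\in EX^{st}_\gamma$ for some $\gamma<\omega^3$.*

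Proof. We prove two lemmas about recursive orders. In them, $\xi$ stands for the set of ordinals below $\xi$ in standard notation.

**Lemma 5** *If $\xi\le\beta$ and $\xi<\omega^2$, then $\xi$ embeds recursively into every recursive order $B$ of type $\beta$.*

Proof. Let $\xi=\omega\cdot k+m$. Each of the first $k$ blocks of type $\omega$ in $B$ is defined by at most two parameters, so it is recursive. It has no largest element, so a search produces a recursive increasing sequence in it. The images of the remaining $m$ points are given by a finite table. $\square$

**Lemma 6** *Let $\beta$ be an infinite constructive ordinal and let $Q$ be a $\Sigma_3$ property of indices. Suppose that $Q$ holds for all indices of recursive orders of type $\beta$. Then $Q$ holds for an index of a recursive order that embeds recursively into some $\xi$ with $\xi\le\beta$ and $\xi<\omega^2$.*

Proof. Fix a recursive order $C$ of type $\beta$ with least element $0$ and a recursive successor function. One exists because $\beta$ has the form $\omega\cdot\beta'+r'$ with $r'$ finite. Let $C_s$ be finite sets exhausting $C$ as before.

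We build a recursive order $B$ on the set of nodes. The construction is uniform in a sequence of r.e. sets $Z_e$ and always yields a linear order on the natural numbers. By the recursion theorem we may therefore use an index of $B$, and choose the $Z_e$ so that $Q$ holds for this index if and only if some $Z_e$ is infinite.

Nodes have labels and pairwise distinct values in $C$, and $B$ orders them by their values. The node $0$ has value and label $0$. At stage $s$, the least $e<s$ acts for which $Z_e$ has so far received more elements than the number of times $e$ has acted. If there is none, $e=s$ acts. The action has two parts.

1. (Lowering.) Go through the nodes with labels greater than $2e$ in increasing order of value. Give each of them the successor of the current value of the node immediately below it, and the label $2e$.
2. (Growth.) For each element of $C_s$ that is not a value, create a node with this value and the label $2e+1$.

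Lowering does not change the order of the nodes, so $B$ is recursive.

Suppose that every $e$ acts finitely often. Then there are infinitely many true stages. At the end of a true stage $s$, all values are final and include $C_s$. So $B$ has type $\beta$, and $Q$ holds. But then some $Z_e$ is infinite, and some number up to $e$ acts infinitely often. This is a contradiction.

Hence there is a least $e$ that acts infinitely often. Then $Z_e$ is infinite, so $Q$ holds. Choose $s_0$ and $V$ as in Lemma 4. As there, the final value of a node is a recursive function of the node. By induction on the actions of $e$, every final value belongs to the set $\Gamma$ of elements reached from $V$ by finitely many successor steps. This set is a finite union of runs of consecutive elements, each finite or of type $\omega$. It is therefore recursively isomorphic to some $\xi<\omega^2$, and $\xi\le\beta$. The final values give the required embedding. $\square$

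Now write $\alpha=\omega\cdot\beta+r$, so that $\beta\ge\omega^2$, and put $F(B)=\omega\cdot B+r+1$. The types $EX_{F(\xi)}$ with $\xi<\omega^2$ have the same union as the types $EX^{st}_\gamma$ with $\gamma<\omega^3$.

If $U\in EX_{F(\xi)}$ with $\xi<\omega^2$, then Lemma 5 translates the counter into $F(B)$ for every recursive $B$ of type $\beta$.

Conversely, suppose that $U\in EX_{F(B)}$ for every such $B$. Let $Q$ say of $B$ that some IIM is legal for $F(B)$ and never fails on $U$. By Lemma 1, this is a $\Sigma_3$ property. By Lemma 6, it holds for some $B$ that embeds recursively into a $\xi<\omega^2$. Then $F(B)$ embeds recursively into the well-order $F(\xi)$, and $U\in EX_{F(\xi)}$. $\square$

In particular, an ordinal has a weakest notation in $O$ if and only if it is below $\omega^3$. Below $\omega^3$ the standard notation is weakest, by Lemma 5. If $a$ denotes $\alpha\ge\omega^3$, let $\mu(\delta)$ be the notation for $\delta$ below $a$. Then $U_\mu$ is an r.e. class in $EX_a$. By Lemma 2 and Theorem 2, it is not identifiable in some other notation for $\alpha$.

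One might hope to remove the collapse by asking for more operations on notations. The next theorem covers notations that are generated uniformly from an ordered set of constants.

**Definition 3** *A scheme is an algorithm $F$ that turns each recursive order $B$ into a recursive order $F(B)$ with a maximal element, so that*

1. *$F(B)$ is well-ordered whenever $B$ is;*
2. *if $B$ embeds recursively into $B'$, then $F(B)$ embeds recursively into $F(B')$.*

**Theorem 3** *Let $F$ be a scheme, $\beta\ge\omega^2$ a constructive ordinal and $U$ a $\Sigma_2$ class. Then $U\in EX_{F(B)}$ for every recursive order $B$ of type $\beta$ if and only if $U\in EX_{F(\xi)}$ for some $\xi<\omega^2$ in standard notation.*

Proof. The last two paragraphs of the proof of Theorem 2 use no other properties of $F$. $\square$

For example, let $F(B)$ consist of a maximal element and the terms in Cantor normal form built from constants $\varepsilon_b$, $b\in B$ (see [MM11]). Addition, exponentiation and normal forms are computable in these notations. Theorem 3 shows that a $\Sigma_2$ class identifiable in all such notations for some ordinal is identifiable with a bound below $\varepsilon_{\omega^2}$.

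We turn to the Ershov hierarchy. Let $K$ be a recursive order with a maximal element. A set $X$ is *$K$-r.e.* if there are recursive functions $h(x,s)\in\{0,1\}$ and $o(x,s)\in K$ such that $\lim_s h(x,s)=X(x)$ and
$$h(x,0)=0,\qquad o(x,s+1)\le o(x,s),\qquad h(x,s+1)\ne h(x,s)\Rightarrow o(x,s+1)<o(x,s).$$
If $K$ is the Kleene order given by $a\in O$, these sets form the class $\Sigma_a^{-1}$ [Ers68, SYY10]. For $\gamma<\omega^3$, we write $\Sigma^{-1}_\gamma$ for the class given by standard notations.

**Theorem 4** *For every constructive $\alpha\ge\omega^3$,*
$$\bigcap_{a\in O,\ |a|=\alpha}\Sigma_a^{-1}\;=\;\bigcup_{\gamma<\omega^3}\Sigma^{-1}_\gamma .$$

Proof. Lemma 5 shows that the right side is contained in the left. Let $X$ belong to the left side, and fix a recursive approximation $X_t$ converging to $X$. Take $\beta$ and $F$ as in Theorem 2. Let $Q$ say of $B$ that there are total recursive $h$ and $o$ which satisfy the three displayed conditions for $K=F(B)$ and also
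$$\forall x\,\forall s\,\exists t>s\ \ h(x,t)=X_t(x).$$
This is a $\Sigma_3$ property. If $B$ is well-ordered, then $h$ converges, so $Q$ says exactly that $X$ is $F(B)$-r.e. By Lemma 6, $X$ is $F(\xi)$-r.e. for some $\xi<\omega^2$. $\square$

Lemma 6 applies equally to learning languages from positive data [Gol67], where most concrete ordinal bounds have been obtained. There the machine reads a listing of a language, possibly with pauses, and must end with a program that enumerates it.

**Corollary 1** *Theorem 2 holds for uniformly recursive families of languages identified from positive data.*

Proof. Say that $M$ never fails on the family if the following holds for each language $L$ in it and each finite sequence $\sigma$ of data from $L$. Either some extension of $\sigma$ by data from $L$ makes $M$ output a new pair, or the last conjecture of $M$ on $\sigma$ exists and enumerates $L$. This property is $\Pi_2$, and every machine identifying the family has it.

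Conversely, suppose that $M$ has the property and a well-ordered counter. As in [BB75], keep a sequence $\sigma$, extend it by data already seen whenever this makes $M$ output a new pair, and copy the outputs of $M$. Only finitely many extensions occur, and the last conjecture is correct. So the family is identified with the same counter. The proof of Theorem 2 now applies. $\square$

The ideals of $\mathbb Q[x,y,z]$ form a uniformly recursive family that cannot be identified with a bound below $\omega^3$ [SV01]. Hence every constructive ordinal has a notation in which this family cannot be identified.

We now drop the assumption that $U$ is $\Sigma_2$. Call $\alpha$ the *exact bound* of $U$ if $U$ is identifiable in every notation $a\in O$ for $\alpha$, and in no notation for a smaller ordinal.

**Theorem 5** *Let $n\ge1$.*

1. *If a $\Sigma_{2n+1}$ class is in $EX_a$ for every notation $a$ of some constructive ordinal, then it is in $EX_b$ for some notation $b$ of an ordinal below $\omega^{n+2}$.*
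2. *The exact bounds of $\Sigma_{2n+1}$ classes are precisely the ordinals below $\omega^{n+2}$.*
3. *Every constructive ordinal is the exact bound of some class.*

Proof. We use two theorems of Ash; see also [AK00]. The second extends a construction of Watnick [Wat84].

**Lemma 7** [Ash86] *If $\beta<\omega^{n+1}$, then any two recursive orders of type $\beta$ are isomorphic by a function recursive in $\emptyset^{(2n-1)}$.*

**Lemma 8** [Ash91] *From an index of a $\emptyset^{(2n)}$-recursive linear order $L$ on the natural numbers with least element $0$, one can compute an index of a recursive order of type $\omega^n\cdot L$.*

For part 1, let $U$ be identifiable in every notation for $\alpha$. Fix an infinite recursive well-order $C=\{c_0,c_1,\dots\}$ longer than $\alpha$, with least element $c_0$.

Any $\Sigma_{2n+2}$ sentence $P$ can be written as $\exists e\,\forall k\,R(e,k)$ with $R$ recursive in $\emptyset^{(2n)}$. Let $D$ consist of those $c_i$ for which every $e<i$ has a $k$ with $\neg R(e,k)$. Then $D$ is r.e. in $\emptyset^{(2n)}$ and contains $c_0$. It is finite if $P$ is true and equals $C$ otherwise. Enumerating the order $D+\omega$ gives a $\emptyset^{(2n)}$-recursive copy of it with least element $0$. Lemma 8 then gives, uniformly in $P$, a recursive well-order $B$ of type $\omega^n\cdot(D+\omega)$.

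By the recursion theorem, we may let $P$ say the following about this very $B$: there are an $x\in\omega\cdot B$ and an IIM that is legal for $\{y\in\omega\cdot B:y\le x\}$ and never fails on $U$. This sentence is $\Sigma_{2n+2}$ by Lemma 1.

If $P$ were false, then $\omega\cdot B$ would have an initial segment that is a Kleene order for $\alpha$. The class $U$ is identifiable with that segment, so $P$ would be true. Hence $P$ is true and $D$ is finite. Then $\omega\cdot B$ has type $\omega^{n+2}$, and the segment mentioned in $P$ is a Kleene order for a smaller ordinal. This proves part 1.

For the other parts, fix a Kleene order $K$ for $\alpha$. Let $X$ be an oracle that computes the isomorphism from $K$ to each of the countably many Kleene orders for $\alpha$. Let $\psi_0,\psi_1,\dots$ list the partial functions recursive in $X$. If $x\in K$ denotes $\delta<\alpha$, let $\mu(\delta)$ be a positive code for
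$$(x,\psi_0(x),\dots,\psi_x(x)),$$
with a blank in place of each undefined value.

Consider any Kleene order $K'$ for $\alpha$, and let $\psi_i$ be the isomorphism from $K$ to $K'$. The following IIM identifies $U_\mu$ with counter $K'$. It first conjectures the zero function, with the maximal counter value. After each nonzero value it conjectures that only zeros follow, and it sets its counter to $\psi_i(x)$. It reads this number from the data if $x\ge i$, and from a finite table otherwise. It suppresses any output that would not decrease the counter.

Together with Lemma 2, this shows that $\alpha$ is the exact bound of $U_\mu$, which proves part 3. If $\alpha<\omega^{n+2}$, then by Lemma 7 we can take $X=\emptyset^{(2n-1)}$. The code $\mu(\delta)$ is then computable from $x$ with oracle $\emptyset^{(2n)}$, so $U_\mu$ is a $\Sigma_{2n+1}$ class. With part 1, this proves part 2. $\square$

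Thus $\omega^3$ is still the threshold for $\Sigma_3$ classes, although part 1, unlike Theorem 2, does not assert that the notation $b$ is standard. For arithmetical classes the threshold is $\omega^\omega$.

Theorem 1 also needs an effectiveness assumption. The next theorem strengthens Theorem 2 of [AFS99], where the class depends on the pseudo-ordinal.

**Theorem 6** *There is one class that is identifiable in every system of notations for every constructive pseudo-ordinal, and is not identifiable with any ordinal bound.*

Proof. For each system for a pseudo-ordinal, record its three algorithms and a notation for its maximal element. There are only countably many such records. For the $i$-th record, choose an infinite sequence of steps $x_{i,0},x_{i,1},\dots$ starting at the recorded notation. This is possible because from height $\infty$ some step leads to height $\infty$. The sequence is descending in every system with this record.

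Let $m_j$ be a positive code for $(x_{0,j},\dots,x_{j,j})$. Let $U$ consist of the functions of finite support whose nonzero values, in order, are $m_1,\dots,m_k$ for some $k\ge0$. For a system with record $i$, proceed as in Theorem 5, setting the counter to $x_{i,j}$ after the $j$-th nonzero value. This notation is read from the data if $j\ge i$ and from a table otherwise. To be legal on all inputs, the machine first waits until it has verified that the notation is one step from the previous one.

Now let $M$ be any IIM that identifies $U$. Give it zeros until it conjectures the zero function. Then give it $m_1$ and zeros until its conjecture is again correct, then $m_2$, and so on. On the resulting input $M$ outputs infinitely many pairs, so its counter is not well-ordered. $\square$

Both constructions exploit the fact that there are only countably many recursive notations. If this restriction is removed, the collapse holds for all classes. Write $\alpha=\omega\cdot\beta+r$, and let $B$ be any order of type $\beta$ on the natural numbers, recursive or not. Say that $U$ is *identifiable with $B$* if it is identified by an IIM that has oracle $B$ and is legal for $\omega\cdot B+r+1$. Its conjectures are ordinary programs.

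**Theorem 7** *Let $\alpha=\omega\cdot\beta+r\ge\omega^3$ be countable. An arbitrary class $U$ is identifiable with every $B$ of type $\beta$ if and only if $U\in EX^{st}_\gamma$ for some $\gamma<\omega^3$.*

Proof. Sufficiency follows from Lemma 5, relativized to $B$. For necessity we use the method of generic copies [AKMS89].

Each bijection $g:\mathbb N\to\beta$ induces an order $B_g$. The bijections form a $G_\delta$ subspace of $\beta^{\mathbb N}$, where $\beta$ is discrete, so the Baire category theorem applies. For an oracle machine $M$, let $G_M$ be the set of those $g$ for which $M$ is legal and identifies $U$ with $B_g$. These countably many sets cover the space. Hence there are an $M$ and a finite partial injection $p$ such that every finite injection extending $p$ extends to a member of $G_M$. We may assume that $0$ is a value of $p$.

Let $\Gamma$ be the set of ordinals below $\beta$ reached from the values of $p$ by finitely many successor steps. Its type is below $\omega^2$, so $\omega\cdot\Gamma+r+1$ can be identified with a standard counter below $\omega^3$. Call a finite injection $q\supseteq p$ *packed* if each of its values not taken by $p$ is the successor of another of its values. Packed injections take their values in $\Gamma$ and can be listed effectively. Suppose that $q$ is packed and $q'\supseteq q$ is any finite injection. Lowering the new values as in Lemma 6 gives a packed extension of $q$ that induces the same order as $q'$.

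We define an IIM $N$ without an oracle. On input $f$ it keeps a packed $q$, initially $p$. It searches for a packed $q'\supseteq q$ such that $M$, run on $f$ with the order induced by $q'$, outputs a pair that has not yet been copied. The oracle questions and counter values in this run may mention only elements of the domain of $q'$. When the search succeeds, $N$ copies the new pairs, translates their counter values through $q'$, and replaces $q$ by $q'$.

Every such run is part of a run with oracle $B_g$ for some $g\in G_M$. So $N$ is legal and outputs only finitely many pairs. Let $f\in U$, let $q$ be the last injection kept on $f$, and extend $q$ to some $g\in G_M$. If $M$ with oracle $B_g$ output a further pair on $f$, it would use only a finite part of $g$. Packing that part would make the search succeed again. Hence $N$ outputs the same conjectures as $M$ with oracle $B_g$, and it identifies $f$. $\square$
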